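# The Computational Price of Uncoupling: An All-or-Nothing Law for Polynomial-Size Mediated Learners with Stratifiable Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In mediated uncoupled learning, a predictor of $Y$ from $X$ is trained on $(X,U)$-pairs and on separate labeled $(U,Y)$-pairs, under conditional mean independence. The standard methods fit the *teacher* $\mathbb E[Y\mid U]$, and their guarantees pay for its dimension $d$ in labels, however simple $X$ is. We determine when a distribution-free method of polynomial circuit size can avoid this cost, for *stratifiable* teacher classes. These include halfspaces, logistic models, parities, and conjunctions. If excess error $\varepsilon$ is attainable with $d^{1-\gamma}\operatorname{poly}(1/\varepsilon)$ labels for some $\gamma>0$, even for a one-bit $X$, then the teacher class is agnostically learnable in polynomial size. Conversely, such an agnostic learner makes $\lceil 2K/\varepsilon\rceil$ labels sufficient for linear prediction with $K$ bounded features and coefficients, regardless of $d$. If learning parity with noise is hard for polynomial-size circuits, halfspace teachers therefore require $d^{1-o(1)}/\varepsilon$ labels at inverse-polynomial $\varepsilon$, nearly matching two-step regression. For Gaussian mediators, halfspace teachers, a balanced one-bit input, and between $\sqrt d$ and $d$ labels, we also prove a tight unconditional trade-off in the statistical query model.

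## 1. Introduction

When paired data are available, the number of labels needed to predict an output $Y$ from an input $X$ is governed by the complexity of the predictor. If $X$ is one bit, $O(1/\varepsilon)$ pairs give excess mean squared error $\varepsilon$.

Often, however, $X$ and $Y$ are never recorded together. A short experiment may record a treatment $X$ and many early measurements $U$, while a separate study records $U$ and a long-term outcome $Y$ (Athey et al., 2019). Yamane et al. (2021) formulated this situation as *mediated uncoupled learning*. Following Vapnik's (1995) advice against solving unnecessary intermediate problems, they avoided predicting $U$ from $X$. Their two-step regressed regression (2Step-RR) fits the teacher $h(U)=\mathbb E[Y\mid U]$ and then trains a student $f(X)$ to imitate it.

Fitting the teacher is also an intermediate problem. The teacher may have millions of parameters when the student has two, and it is fitted with the data that are usually the most expensive. Can an efficient method skip this step as well?

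We show that the answer is all or nothing. Efficiency means polynomial circuit size, and learners must work for every distribution of $(X,U)$. For a stratifiable teacher class of dimension $d$ (Section 2), exactly one of three cases occurs.

| Teacher class | Efficient mediated learning with a one-bit input |
|---|---|
| Regression of $Y$ on $U$ is intractable | Impossible |
| Regression is tractable, agnostic learning is not | Possible, but not with $d^{1-\gamma}\operatorname{poly}(1/\varepsilon)$ labels for any $\gamma>0$ |
| Agnostic learning is tractable | Possible with $\lceil4/\varepsilon\rceil$ labels |

Thus any method that uses $d^{0.99}\operatorname{poly}(1/\varepsilon)$ labels yields one whose label count is independent of $d$. If learning parity with noise is hard, halfspaces lie in the middle row. For them, uncoupling multiplies the number of labels by nearly $d$ at inverse-polynomial accuracy, and this cost is entirely computational.

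## 2. Problem Setup

For each $d$, let $\mathcal U_d$ be a set of bit strings of length $\operatorname{poly}(d)$, and let $\mathcal H_d$ be a nonempty class of functions $\mathcal U_d\to[-1,1]$. The output $Y$ lies in $\{\pm1\}$. Outputs in $[-1,1]$ reduce to this case by unbiased random rounding. A law of $(X,U,Y)$ is *admissible* if
$$\mathbb E[Y\mid U,X]=h(U)\quad\text{for some }h\in\mathcal H_d. \tag{1}$$
The learner receives a sample $S_X$ of $n$ i.i.d. pairs $(X_i,U_i)$ and an independent sample $S_Y$ of $m$ i.i.d. pairs $(U'_i,Y'_i)$. We call $m$ the number of *labels*. Write $\mathrm{MSE}(f)=\mathbb E(f(X)-Y)^2$ and $f^*(x)=\mathbb E[Y\mid X=x]$. Norms of functions are $L^2$-norms.

We consider two students.

- In the **linear problem**, $X\in[-1,1]^K$ is a feature vector. The excess error of $f$ is $\mathrm{MSE}(f)-\min_{\beta\in[-1,1]^K}\mathrm{MSE}(x\mapsto\beta^\top x)$.
- In the **one-bit problem**, $X\in\{0,1\}$ and the learner outputs $f(0),f(1)\in[-1,1]$. The excess error is $\|f-f^*\|^2$. By one-hot coding, this is a special case of the linear problem with $K=2$.

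A learner has *accuracy* $\varepsilon$ if its expected excess error is at most $\varepsilon$ under every admissible law.

We compare these problems with two tasks that involve only the teacher class. **Teacher regression** asks for $\hat h:\mathcal U_d\to[-1,1]$, computed from $(U,Y)$-pairs, with $\mathbb E\|\hat h-h\|^2\le\varepsilon$. **Agnostic learning** (Kearns et al., 1994) receives samples from an arbitrary law of $(Z,U)$ with $Z\in\{\pm1\}$. With probability at least $1-\delta$, it must return a classifier $g$ such that
$$\mathbb E[Zg(U)]\ge\sup_{h\in\mathcal H_d}\mathbb E[Zh(U)]-\varepsilon .$$
Hypotheses are returned as circuits and need not belong to $\mathcal H_d$.

A task is solved *efficiently* if, for each choice of its parameters, it is solved by a randomized circuit of size polynomial in $d,K,1/\varepsilon,1/\delta$. Equivalently, we allow polynomial time with advice that depends on the parameters but not on the distribution. Size includes input length. Real arithmetic uses polynomially many bits, and we suppress the exponentially small rounding errors.

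**Definition.** A class $\mathcal H$ on $\mathcal U$ *contains $k$ copies* of a class $\mathcal G$ on $\mathcal V$ if there is a map $\iota:\{0,\dots,k-1\}\times\mathcal V\to\mathcal U$ with the following property. For all $h_0,\dots,h_{k-1}\in\mathcal G$, some $h\in\mathcal H$ satisfies $h(\iota(j,v))=h_j(v)$ for all $j,v$.

The family $(\mathcal H_d)$ is *stratifiable* if there is a polynomial $P$ such that, for all $b,k$, some $\mathcal H_d$ with $d\le kP(b)$ contains $k$ copies of $\mathcal H_b$, with $\iota$ of circuit size at most $P(kb)$.

In words, the class can give each of $k$ subpopulations its own teacher at a cost linear in $k$. Four examples on $\{-1,0,1\}^d$ are:

- halfspaces, $\operatorname{sign}(w^\top u)$, where $\operatorname{sign}(0)=1$;
- logistic models, $\tanh(w^\top u)$;
- parities, $\chi_A(u)=(-1)^{|\{i\in A:\,u_i=-1\}|}$;
- conjunctions, equal to $1$ if no $i\in A$ has $u_i=-1$, and to $-1$ otherwise.

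In each case, any $d\ge kb$ works. The map $\iota(j,v)$ writes $v$ in the $j$-th block of coordinates and zeros elsewhere.

Earlier analyses of this setting and its relatives are statistical. The bounds of Yamane et al. (2021) contain the complexity of the teacher class on the labeled sample, and Yamane et al. (2023) extended the framework to Bregman divergences. Xia and Wainwright (2024) analyzed pseudo-responses built from helper covariates. Mehta and Harchaoui (2025) analyzed zero-shot prediction through a mediator. To our knowledge, the number of labels needed by efficient mediated learners has not been characterized.

On the computational side, Decatur et al. (1999) showed that efficiency can increase sample complexity. The closest results to ours are the equivalences between learning and refutation of Vadhan (2017) and Kothari and Livni (2018). A refuter receives no separate supply of correct labels, whereas our learner receives almost $d$ of them, far too many to guess. Removing those labels is our main step. Casacuberta et al. (2026) compared agnostic learning with the generation of indistinguishable labels, a task related to our Lemma 2.

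## 3. Approach Based on Learning the Teacher

A linear student needs only $K$ moments involving $Y$. Let $\widehat\Sigma$ be the empirical second-moment matrix of $X$ on a reserved part of $S_X$. For $\lambda>0$, put
$$M=\widehat\Sigma+\lambda I,\qquad W=M^{-1/2}X,\qquad \theta=\mathbb E[WY],$$
where expectations involving $W$ treat $M$ as fixed. We always have $|W|\le R:=\sqrt{K/\lambda}$, and (1) gives $\theta=\mathbb E[Wh(U)]$. Given an estimate $\hat\theta$, predict with
$$\hat f(x)=\operatorname{clip}\big(\hat\theta^\top M^{-1/2}x\big), \tag{2}$$
where clip is projection onto $[-1,1]$.

**Lemma 1.** With $\operatorname{poly}(K,1/\lambda,1/\delta)$ reserved inputs, the following holds with probability at least $1-\delta$. We have $\mathbb E[WW^\top]\preceq I$, and for every $\hat\theta$ the excess error of (2) is at most $|\hat\theta-\theta|^2+2\lambda K$.

Appendix A contains the proof. With a ridge-regularized second step, 2Step-RR fits $\hat h$ on $S_Y$ and takes $\hat\theta$ to be the average of $W_i\hat h(U_i)$ over $n_1$ fresh pairs. Since $\mathbb E[WW^\top]\preceq I$, the squared bias is at most $\|\hat h-h\|^2$ and the total variance is at most $K/n_1$. Its expected excess error is therefore at most
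$$\mathbb E\|\hat h-h\|^2+K/n_1+2\lambda K+4\delta. \tag{3}$$

For halfspaces, parities, and conjunctions, a teacher consistent with $S_Y$ can be found in polynomial time. These classes have VC dimension at most $d$. Hence $O(\varepsilon^{-1}(d\log(2/\varepsilon)+\log(1/\delta)))$ labels give classification error at most $\varepsilon$ with probability $1-\delta$ (Blumer et al., 1989). By (3), 2Step-RR efficiently attains accuracy $\varepsilon$ with
$$m=O\big((d/\varepsilon)\log(2/\varepsilon)\big). \tag{4}$$

## 4. Proposed Methods

We give two constructions, one for each direction of the main equivalence. Both use the following notion.

An *$(\alpha,\eta)$-weak learner* for a class $\mathcal G$ receives samples of $(Z,V)$ with $Z\in\{\pm1\}$. Whenever $\mathbb E[Zh(V)]\ge\alpha$ for some $h\in\mathcal G$, it returns with probability at least $\eta$ a function $g:\mathcal V\to[-1,1]$ with $\mathbb E[Zg(V)]\ge\eta$. Throughout, $\alpha,\eta\in(0,1]$.

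### 4.1 Reversed Regression

Instead of imputing outputs for $S_X$, we impute features for $S_Y$. The imputation need not be accurate. It only has to have the right correlation with every possible teacher, as do the multiaccurate proxies of Diana et al. (2022).

**Lemma 2.** Suppose $\mathcal G$ has an $(\alpha,\eta)$-weak learner of size $s$, and let $(B,V)$ have any law with $B\in[-1,1]$. A procedure of size $\operatorname{poly}(s,1/\alpha,1/\eta,1/\delta)$ uses samples of $(B,V)$ to return $a:\mathcal V\to[-1,1]$ such that, with probability at least $1-\delta$,
$$\big|\mathbb E[(B-a(V))\,q(V)]\big|\le2\alpha\qquad\text{for all }q\in\mathcal G\cup\{a,\operatorname{sign}a\}. \tag{5}$$
It calls the weak learner only on laws with the given $V$-marginal.

This is a known boosting argument (Trevisan et al., 2009; Kalai and Kanade, 2009; Feldman, 2010; Hébert-Johnson et al., 2018). The use of tests that depend on $a$ follows Gopalan et al. (2023). Appendix A proves the form we need.

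**Algorithm 1: Reversed regression**

1. Compute $M$ from reserved inputs.
2. For $j=1,\dots,K$, apply Lemma 2 to fresh samples of $(W_j/R,U)$ from $S_X$, obtaining $a_j$.
3. Set $\hat\theta_j=\frac Rm\sum_{i=1}^m a_j(U'_i)Y'_i$ and return (2).

Labels enter only in the last step.

### 4.2 Prediction from a Detector

An *instance* for $\mathcal G$ is a pair $I=(D,h)$, where $D$ is a law of $(Z,V)$ and $h\in\mathcal G$. It is *$\alpha$-correlated* if $\mathbb E_D[Zh(V)]\ge\alpha$. Let $D^0$ be the law obtained from $D$ by replacing $Z$ with an independent fair sign.

Let $S$ and $S^0$ consist of $N$ i.i.d. draws from $D$ and $D^0$, respectively. Independently, let $L$ consist of $t$ i.i.d. labeled examples $(V,Y)$ with the same $V$-marginal and $\mathbb E[Y\mid V]=h(V)$. A *detector* is a $[-1,1]$-valued circuit $C$ on such inputs. Its *gap* on $I$ is
$$\Gamma(C,I)=\mathbb E\,C(S,L)-\mathbb E\,C(S^0,L).$$

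**Algorithm 2: Prediction from a detector**

1. Draw $i$ uniformly from $\{1,\dots,N\}$. Fill the positions before $i$ from $D$ and those after $i$ from $D^0$.
2. Draw the inputs of $L$. Use genuine labels if available, and fair signs otherwise. Draw and fix the coins of $C$.
3. Let $c(z,v)$ be the output of $C$ with $(z,v)$ in position $i$. Return $g(v)=\frac12(c(1,v)-c(-1,v))$.

**Lemma 3.** Suppose $\Gamma(C,I)\ge\Delta>0$. With genuine labels, Algorithm 2 achieves $\mathbb E_D[Zg(V)]\ge\Delta/(2N)$ with probability at least $\Delta/(2N)$. With guessed labels, it does so with probability at least $2^{-t}\Delta/(2N)$.

This is Yao's (1982) hybrid argument, as used by Vadhan (2017) and Kothari and Livni (2018). The proof is in Appendix A. Guessing is affordable only when $t$ is logarithmic.

## 5. Theoretical Analysis

### 5.1 Existence of an Efficient Learner

We first place no limit on labels beyond efficiency.

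**Theorem 1.** For any family $(\mathcal H_d)$, if one of the following tasks is efficiently solvable, then all three are: the one-bit problem, teacher regression, and the linear problem.

The proof, in Appendix B, adapts the refutation arguments cited above.

### 5.2 The All-or-Nothing Law

**Theorem 2 (main result).** For a stratifiable family $(\mathcal H_d)$, the following are equivalent, with efficiency measured by circuit size.

- **(a)** For some $\gamma\in(0,1]$, the one-bit problem is efficiently solvable with $d^{1-\gamma}\operatorname{poly}(1/\varepsilon)$ labels.
- **(b)** The family is efficiently agnostically learnable.
- **(c)** The linear problem is efficiently solvable with $\lceil2K/\varepsilon\rceil$ labels.

The count in (c) has the order familiar from linear regression with paired data. The main implication, from (a) to (b), rests on the next theorem, which applies to any two classes.

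**Theorem 3 (label removal).** Let $\mathcal H$ contain $k+1$ copies of $\mathcal G$, where $k\ge1$, and let $0<\varepsilon\le\alpha^2/64$. Suppose a one-bit learner for $\mathcal H$ has accuracy $\varepsilon$ and uses
$$m\le\frac{k\alpha^2}{64\,\varepsilon}$$
labels. Suppose also that the learner and $\iota$ have size at most $s$. Then $\mathcal G$ has an $(\alpha,\eta)$-weak learner for which both the size and $1/\eta$ are $\operatorname{poly}(s,k,1/\varepsilon)$.

The idea is to spread the labels over $k$ strata. An accurate learner must respond to correlation within some stratum, although that stratum receives very few labels. The obstacle is that it could ignore the one stratum that holds our instance. It cannot do so when all strata are drawn from the same prior, and the minimax theorem then gives one way of filling the other strata that works for every instance. Drucker (2015) used minimax in a related way to hide an input from a compression algorithm. Appendices C and D prove Theorems 3 and 2.

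### 5.3 Near-Optimality of 2Step-RR

We use the standard nonuniform, decisional form of the learning parity with noise assumption (Blum et al., 1993).

**Assumption (LPN).** There is a constant $\rho\in(0,1/2)$ with the following property. Draw $A\subseteq\{1,\dots,b\}$ uniformly. Consider i.i.d. samples $(\xi\chi_A(V),V)$, where $V$ is uniform on $\{\pm1\}^b$ and $\xi$ is an independent sign with $\Pr(\xi=-1)=\rho$. No polynomial-size circuit family distinguishes these samples from uniform ones with inverse-polynomial advantage for infinitely many $b$.

**Corollary 4.** Assume LPN, and let the teachers be halfspaces, logistic models, or parities. Fix $c,\gamma>0$ and set $\varepsilon=d^{-c}$. Every polynomial-size one-bit learner with accuracy $\varepsilon$ uses more than $d^{1-\gamma}/\varepsilon$ labels for all large $d$. For parities, this also holds for each constant $\varepsilon\le(1-2\rho)^2/64$.

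The proof is in Appendix E. By (4), 2Step-RR is optimal in labels among efficient methods for halfspaces and parities in these regimes, up to a factor $d^{o(1)}$.

The obstruction is computational. All four example classes have VC dimension or pseudo-dimension at most $d$. Maximizing empirical correlation is therefore an $(\alpha,\alpha/2)$-weak learner with polynomially many samples, though possibly a slow one. With it, Algorithm 1 solves the one-bit problem from polynomially many $(X,U)$-pairs and $\lceil4/\varepsilon\rceil$ labels.

For conjunctions, Theorem 2 connects mediated learning to a classical question. Kearns et al. (1994) reduced PAC learning of polynomial-size DNF formulas to agnostic learning of conjunctions. A learner satisfying (a) for conjunctions would thus give polynomial-size PAC learners for DNF.

### 5.4 A Tight Trade-off for Gaussian Mediators

The preceding lower bounds use stratified mediators. We next show unconditionally, in the statistical query model (Kearns, 1998), that saving labels is costly even for a Gaussian mediator.

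Let $U\sim N(0,I_d)$ and $Y=\operatorname{sign}(w^\top U)$ for an unknown unit vector $w$. Let $X$ be a fair sign with arbitrary dependence on $U$. Then $f^*(x)=\theta x$, where $\theta=\mathbb E[XY]$.

A *query learner* sees all of $S_Y$ and has unlimited computation. In place of $S_X$, it adaptively chooses functions $q$ with $\|q\|\le1$ and receives $\mathbb E[Xq(U)]$ up to an adversarial error $\tau$. This includes ordinary bounded queries, because the law of $U$ is known. The learner *succeeds* if its excess error is at most $\varepsilon$ with probability at least $2/3$, for all such laws and all valid answers.

For a standard normal variable $G$, define
$$e_r=\min_{\deg\phi\le r}\mathbb E|\operatorname{sign}(G)-\phi(G)|.$$
These numbers are positive and nonincreasing. They tend to zero because polynomials are dense in Gaussian $L^2$.

**Theorem 5.** Fix $r\ge1$ and $\varepsilon$ with $e_r<\sqrt\varepsilon<e_{r-1}$. There are constants $c_1,c_2>0$ such that, for all large $d$ and $\sqrt d\le m\le d$, the following hold.

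1. A learner succeeds with one query of tolerance $c_1(m/d)^{r/2}$. The query can be replaced by $n=O((d/m)^r)$ pairs, using $O((n+m)d)$ arithmetic operations.
2. No learner succeeds with at most $2^m$ queries of tolerance $c_2(m/d)^{r/2}$.

The effective sample size $\tau^{-2}$ is therefore of order $(d/m)^r$, and the exponent $r$ is unbounded as $\varepsilon\to0$. Appendix F gives the proof. The estimator uses unbiased products of sample moments, in the spirit of Kong and Valiant (2018). The hard laws come from the approximation duality of Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). Our addition is the matching dependence on $m$.

### 5.5 Discussion of the Assumptions

Advice is introduced only in Theorem 3, where examples from the other strata are built into the circuit. We do not prove Theorem 2 for uniform algorithms.

Without stratifiability, Lemmas 2 and 3 applied to the detector of Appendix B still give an agnostic learner, but at a cost polynomial in $2^m$. Stratifiability is what makes nearly $d$ labels removable.

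Finally, the lower bounds need the relation between $X$ and $U$ to be unknown. If $X$ is a known, efficiently computable function of $U$, one can compute it on $S_Y$ and obtain paired data.

## 6. Conclusion

We asked whether efficient mediated uncoupled learning can avoid paying for the teacher in labels. For stratifiable classes and distribution-free learners of polynomial size, a polynomial saving below the dimension is possible exactly when the teacher class is efficiently agnostically learnable. In that case, the dependence on the dimension disappears. Under LPN, the two-step method of Yamane et al. (2021) is nearly optimal for halfspaces and parities at inverse-polynomial accuracy. Removing the advice and treating classes that are not stratifiable remain open.

## Appendix

### A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $\Sigma=\mathbb E[XX^\top]$. Hoeffding's inequality, applied entrywise, gives $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\lambda$ with probability at least $1-\delta$. On this event, $\Sigma\preceq M\preceq\Sigma+2\lambda I$, so $\mathbb E[WW^\top]\preceq I$.

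Define
$$Q(\beta)=\beta^\top M\beta-2\beta^\top\mathbb E[XY]+1=|M^{1/2}\beta-\theta|^2+1-|\theta|^2.$$
Then $\mathrm{MSE}(\beta^\top x)\le Q(\beta)\le\mathrm{MSE}(\beta^\top x)+2\lambda|\beta|^2$. Clipping does not increase the MSE. Hence, for every $\beta\in[-1,1]^K$,
$$\mathrm{MSE}(\hat f)\le|\hat\theta-\theta|^2+\min Q\le|\hat\theta-\theta|^2+\mathrm{MSE}(\beta^\top x)+2\lambda K.\qquad\square$$

**Proof of Lemma 2.** Decrease $\eta$ if necessary so that $\eta\le\alpha$. Start with $a=0$, and use fresh data in every round.

In a round, put $E=(B-a(V))/2$ and generate signs $Z$ with $\mathbb E[Z\mid B,V]=E$. Run the weak learner repeatedly on $(Z,V)$ and on $(-Z,V)$. The *candidates* are its outputs, the functions $a$ and $\operatorname{sign}a$, and the negatives of all these. Estimate $\mathbb E[Eq]$ within $\eta/4$ for each candidate $q$. If every estimate is below $3\eta/4$, stop. Otherwise, take the candidate with the largest estimate and replace $a$ by $\operatorname{clip}(a+\eta q)$. Allow at most $\lfloor\eta^{-2}\rfloor+1$ rounds.

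With polynomially many repetitions and validation examples, two properties hold in all rounds with probability at least $1-\delta$:

- All estimates have the stated precision.
- If $|\mathbb E[Eh]|\ge\alpha$ for some $h\in\mathcal G$, then some candidate has $\mathbb E[Eq]\ge\eta$.

On this event, each update has $\mathbb E[Eq]\ge\eta/2$, so
$$\mathbb E\big(B-\operatorname{clip}(a+\eta q)\big)^2\le\mathbb E(B-a)^2-4\eta\,\mathbb E[Eq]+\eta^2\le\mathbb E(B-a)^2-\eta^2.$$
The initial value is at most one, so the stopping rule is met within the allowed rounds. At that time, every candidate has $|\mathbb E[Eq]|<\eta\le\alpha$. The second property then gives $|\mathbb E[Eh]|<\alpha$ for all $h\in\mathcal G$. This proves (5).

Each update adds at most one weak hypothesis and some arithmetic to the circuit for $a$, so its size stays polynomial. $\square$

**Proof of Lemma 3.** We have $c(z,v)=\bar c(v)+zg(v)$, where $\bar c(v)$ is the average of $c(1,v)$ and $c(-1,v)$. Changing the law at position $i$ from $D^0$ to $D$ therefore increases the expected output by $\mathbb E_D[Zg(V)]$.

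With genuine labels, these increments telescope over $i$. The random correlation $\mathbb E_D[Zg(V)]$ thus has mean $\Gamma(C,I)/N\ge\Delta/N$. Since it is at most one, it is at least $\Delta/(2N)$ with probability at least $\Delta/(2N)$.

Given the inputs of $L$, every label string has probability $2^{-t}$ under guessing and at most one under the true law. Guessing therefore retains at least a fraction $2^{-t}$ of the probability of any event. $\square$

### B. Proof of Theorem 1

Teacher regression solves the linear problem by (3), and the linear problem includes the one-bit problem. It remains to obtain teacher regression from a one-bit learner.

Given such a learner with accuracy $\varepsilon$, draw one extra pair $(X_0,U_0)$ and define
$$T=X_0\,\hat f(1)\in[-1,1].$$
Since $\mathbb E[XY]=\Pr(X=1)f^*(1)$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E\,T-\mathbb E[XY]\big|\le\Pr(X=1)\,\mathbb E|\hat f(1)-f^*(1)|\le\sqrt{\Pr(X=1)\,\varepsilon}. \tag{6}$$

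For an instance $(D,h)$ with $h\in\mathcal H_d$, put $U=V$ and $X=(1+Z)/2$. Let $Y$ have mean $h(U)$ and be conditionally independent of $X$ given $U$. This law is admissible, and
$$\mathbb E[XY]=\tfrac12\big(\mathbb E\,h(V)+\mathbb E[Zh(V)]\big).$$
The second term vanishes under $D^0$. With $\varepsilon=\alpha^2/64$, the statistic $T$ is therefore a detector with $N=n+1$ and $t=m$. Its gap on every $\alpha$-correlated instance is at least $\alpha/2-2\sqrt\varepsilon=\alpha/4$.

In teacher regression, genuine labels for the true teacher $h$ are available. Lemma 3 then gives an $(\alpha,\alpha/(8N))$-weak learner for the class $\{h\}$ under the true $U$-marginal. Apply Lemma 2 with $B=Y$. With probability at least $1-\delta$,
$$\|h-a\|^2=\mathbb E[(Y-a)(h-a)]\le4\alpha.$$
The expected error is at most $4\alpha+4\delta$, and the size is polynomial in $d,1/\alpha,1/\delta$. $\square$

### C. Proof of Theorem 3

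Set
$$p=\frac{64\varepsilon}{\alpha^2}\le1,\qquad \Delta=\frac{p\alpha}{16k},\qquad t=\lceil\log_2(2/\Delta)\rceil,\qquad N=n+1.$$
The assumption on labels says that $mp/k\le1$. We construct one detector that uses $t$ labels and has gap at least $\Delta$ on every $\alpha$-correlated instance for $\mathcal G$.

**Step 1: finding a sensitive stratum.** Let $\pi$ be any finitely supported prior on $\alpha$-correlated instances. Draw $I_i=(D_i,h_i)$ independently from $\pi$ for $i=1,\dots,k$. Fix any $h_0\in\mathcal G$ and $v_0\in\mathcal V$.

For $j=0,\dots,k$, define a law $P_j$ as follows. Draw a stratum $J$, equal to $0$ with probability $1-p$ and to each $i\ge1$ with probability $p/k$.

- If $J=0$, put $X=0$ and $V=v_0$.
- If $1\le J\le j$, draw $(Z,V)$ from $D_J$ and put $X=(1+Z)/2$.
- If $J>j$, do the same with $D_J^0$.

Put $U=\iota(J,V)$, and draw the sign $Y$ with conditional mean $h_J(V)$ given all the other variables. Because $\mathcal H$ contains $k+1$ copies of $\mathcal G$, every $P_j$ is admissible.

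Under each $P_j$ we have $\Pr(X=1)\le p$. Moreover,
$$\mathbb E_{P_k}[XY]-\mathbb E_{P_0}[XY]=\frac p{2k}\sum_{i=1}^k\mathbb E_{D_i}[Zh_i(V)]\ge\frac{p\alpha}2 .$$
Let $\mu_j$ be the expectation of the statistic $T$ of Appendix B on data from $P_j$, averaged also over $I_1,\dots,I_k$. By (6), the bias of $T$ is always at most $\sqrt{p\varepsilon}=p\alpha/8$. Thus $\mu_k-\mu_0\ge p\alpha/4$, and some $j\ge1$ satisfies
$$\mu_j-\mu_{j-1}\ge4\Delta.$$
Fix this $j$.

**Step 2: limiting its labels.** Under both $P_j$ and $P_{j-1}$, the number of labeled examples in stratum $j$ is binomial with parameters $m$ and $p/k$. It exceeds $t$ with probability at most
$$\binom m{t+1}(p/k)^{t+1}\le\frac1{(t+1)!}\le2^{-t}\le\frac\Delta2.$$
Replace $T$ by zero on that event. Each expectation changes by at most $\Delta/2$, so their difference remains at least $3\Delta$.

**Step 3: fixing the other strata.** Let $\omega$ consist of the stratum indices of all $N+m$ examples, the values of all examples outside stratum $j$, and the learner's coins. It has the same law in the two experiments. It is also independent of $I_j$, because the instances were drawn independently.

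Define a deterministic circuit $C_\omega(S,L)$. It fills the positions of stratum $j$ with the initial elements of $S$ and $L$, using $X=(1+Z)/2$ and $U=\iota(j,V)$. It takes everything else from $\omega$ and returns the modified statistic. Its size is at most some $s'=\operatorname{poly}(s,t)$ that does not depend on $\pi$, $j$, or $\omega$. Step 2 gives
$$\mathbb E_\omega\,\mathbb E_{I\sim\pi}\,\Gamma(C_\omega,I)\ge3\Delta.$$

Let $\mathcal C$ be the finite set of deterministic detectors of size at most $s'$ on these inputs. We have shown that, for every finitely supported $\pi$, some $C\in\mathcal C$ has $\mathbb E_{I\sim\pi}\Gamma(C,I)\ge3\Delta$.

**Step 4: one detector for all instances.** By von Neumann's minimax theorem, for each finite set of $\alpha$-correlated instances there is a distribution $\nu$ on $\mathcal C$ such that
$$\mathbb E_{C\sim\nu}\Gamma(C,I)\ge3\Delta$$
for every $I$ in that set. Each such constraint defines a closed subset of the compact simplex of distributions on $\mathcal C$. By the finite intersection property, one $\nu$ satisfies the constraints for all $\alpha$-correlated instances.

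We now sparsify $\nu$, as in Lipton and Young (1994). A detector's input has $\ell=\operatorname{poly}(s,t)$ bits. Draw $O(\ell/\Delta^2)$ circuits independently from $\nu$. By Hoeffding's inequality and a union bound over the $2^\ell$ inputs, with positive probability their average $\bar C$ is within $\Delta$ of $\mathbb E_{C\sim\nu}C$ on every input. Fix such a draw. Then
$$\Gamma(\bar C,I)\ge3\Delta-2\Delta=\Delta$$
for every $\alpha$-correlated instance. The circuit $\bar C$ does not depend on the instance.

**Step 5: guessing the remaining labels.** Apply Algorithm 2 to $\bar C$ with guessed labels. This uses only samples from $D$. Since $2^{-t}\ge\Delta/4$, Lemma 3 shows that it is an $(\alpha,\eta)$-weak learner with $\eta=\Delta^2/(8N)$. Finally, $\Delta=4\varepsilon/(\alpha k)\ge4\varepsilon/k$ and $N\le s+1$. Both the size and $1/\eta$ are therefore $\operatorname{poly}(s,k,1/\varepsilon)$. $\square$

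### D. Proof of Theorem 2

**(a) implies (b).** Suppose the learner uses at most $c_0d^{1-\gamma}\varepsilon^{-c}$ labels. Given $b$ and $\alpha$, set
$$\varepsilon=\alpha^2/64,\qquad k=\big\lceil(2c_0P(b)\varepsilon^{-c})^{1/\gamma}\big\rceil.$$
Some $\mathcal H_d$ with $d\le2kP(b)$ contains $k+1$ copies of $\mathcal H_b$. For this $d$, the number of labels is at most
$$c_0(2kP(b))^{1-\gamma}\varepsilon^{-c}\le k^{1-\gamma}\cdot2c_0P(b)\varepsilon^{-c}\le k.$$
Theorem 3 gives an $(\alpha,\eta)$-weak learner for $\mathcal H_b$ whose size and $1/\eta$ are $\operatorname{poly}(b,1/\alpha)$.

Apply Lemma 2 with $B=Z$. On the event (5), every $h\in\mathcal H_b$ satisfies
$$\mathbb E[Z\operatorname{sign}a]\ge\mathbb E|a|-2\alpha\ge\mathbb E[ah]-2\alpha\ge\mathbb E[Zh]-4\alpha.$$
Since $\alpha$ was arbitrary, returning $\operatorname{sign}a$ is an efficient agnostic learner.

**(b) implies (c).** An agnostic learner with error $\alpha/2$ and failure probability $1/2$ is an $(\alpha,\alpha/2)$-weak learner. Use it in Algorithm 1. Condition on $S_X$, and suppose Lemma 1 and all $K$ applications of Lemma 2 succeed. This has probability at least $1-(K+1)\delta$.

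Write $B_j=W_j/R$. Taking $q=h$ in (5) gives
$$|\mathbb E\hat\theta_j-\theta_j|=R\,\big|\mathbb E[(a_j-B_j)h]\big|\le2\alpha R.$$
Taking $q=a_j$ gives
$$\mathbb E a_j^2\le\mathbb E[B_ja_j]+2\alpha\le\tfrac12(\mathbb EB_j^2+\mathbb Ea_j^2)+2\alpha.$$
Since $\mathbb EW_j^2\le1$, it follows that $R^2\,\mathbb Ea_j^2\le1+4\alpha R^2$. Adding variance and squared bias, we obtain
$$\mathbb E(\hat\theta_j-\theta_j)^2\le1/m+8\alpha R^2.$$
By Lemma 1, the overall expected excess error is at most
$$\frac Km+\frac{8\alpha K^2}\lambda+2\lambda K+4(K+1)\delta.$$
Choose $m=\lceil2K/\varepsilon\rceil$, $\lambda=\varepsilon/(12K)$, $\alpha=\varepsilon\lambda/(48K^2)$, and $\delta=\varepsilon/(24(K+1))$. The bound is then at most $\varepsilon$, and the size is polynomial.

**(c) implies (a).** Take $K=2$ and $\gamma=1$. $\square$

### E. Proof of Corollary 4

We use the correlation between majority and parity, following Kalai et al. (2008). If $|A|=2i+1\le b$ and $V$ is uniform on $\{\pm1\}^b$, the top Fourier coefficient of majority (O'Donnell, 2014, Section 5.3) gives
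$$\Big|\mathbb E\Big[\chi_A(V)\operatorname{sign}\sum_{l\in A}V_l\Big]\Big|=4^{-i}\binom{2i}i\ge\frac1{2\sqrt b}.$$
Halfspaces are closed under negation on these inputs, since the sum is never zero. Logistic models with large weights approximate either sign of this majority uniformly. For odd $|A|$, the LPN distribution is therefore $\alpha$-correlated with a teacher in each of the three classes, where
$$\alpha=(1-2\rho)/(4\sqrt b).$$

Suppose a polynomial-size learner uses at most $d^{1-\gamma}/\varepsilon$ labels for infinitely many $d$. Put
$$\mu=\min(c,\gamma,1)/3,\qquad b=\lceil d^\mu\rceil,\qquad k=\lfloor d/b\rfloor-1.$$
Then $\mathcal H_d$ contains $k+1$ copies of $\mathcal H_b$. We have $\alpha^2=\Theta(d^{-\mu})$ and $k\alpha^2=\Theta(d^{1-2\mu})$. For large $d$, it follows that $\varepsilon\le\alpha^2/64$ and $d^{1-\gamma}\le k\alpha^2/64$. Theorem 3 gives, for infinitely many $b$, an $(\alpha,\eta)$-weak learner whose size and $1/\eta$ are polynomial in $b$.

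Run it on the samples to be tested. Estimate the correlation of its output on fresh samples, within $\eta/4$ and with failure probability at most $\eta/8$. Accept if the estimate is at least $\eta/2$.

On LPN samples, $|A|$ is odd with probability $1/2$, so the test accepts with probability at least $\eta/2-\eta/8$. On uniform samples, every function has correlation zero, so it accepts with probability at most $\eta/8$. The advantage is at least $\eta/4$, contradicting LPN.

For parities and constant $\varepsilon$, repeat the argument with the teacher $\chi_A$, $\alpha=1-2\rho$, and $\mu=\min(\gamma,1)/3$. $\square$

### F. Proof of Theorem 5

Constants may depend on $r$ and $\varepsilon$. Tensor norms are Frobenius norms. Let $\mathbf G\sim N(0,I_d)$, and let $H_j(u)=\mathbb E(u+\mathrm i\mathbf G)^{\otimes j}$ be the Hermite tensors. We use the standard facts
$$\langle H_j(u),w^{\otimes j}\rangle=\mathrm{He}_j(w^\top u)\ \text{ for }|w|=1,\qquad \mathbb E\langle H_j(U),T\rangle^2\le j!\,|T|^2, \tag{7}$$
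where $\mathrm{He}_j$ is the monic Hermite polynomial. We also use Gaussian hypercontractivity: for $\nu\ge2$, the $L^\nu$-norm of a polynomial of degree $j$ is at most $(\nu-1)^{j/2}$ times its $L^2$-norm (O'Donnell, 2014, Chapter 11).

**Upper bound.** Let $\phi=\sum_{j\le r}b_j\mathrm{He}_j$ attain $e_r$. Take $r$ disjoint batches of size $\lfloor m/r\rfloor$ from $S_Y$. Let $v_l$ be $\sqrt{\pi/2}$ times the average of $Y'U'$ in batch $l$. These vectors are independent, with mean $w$ and a common covariance $\Omega\preceq\sigma I$, where $\sigma=\pi/(2\lfloor m/r\rfloor)$. Define
$$\hat\phi(u)=\sum_{j\le r}b_j\langle H_j(u),v_1\otimes\dots\otimes v_j\rangle.$$
Then $\mathbb E\hat\phi(u)=\phi(w^\top u)$. Since $\mathbb E|v_l|^2\le1+\sigma d$, (7) gives $\mathbb E\|\hat\phi\|^2=O((d/m)^r)$.

Let $T_j=\mathbb E[XH_j(U)]$. By (7) and Cauchy–Schwarz, $|T_j|^2\le j!$. We have
$$\mathbb E[X\hat\phi(U)\mid S_Y]=\sum_{j\le r}b_j\langle T_j,v_1\otimes\dots\otimes v_j\rangle.$$
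The covariance of the $j$-th tensor product is $(ww^\top+\Omega)^{\otimes j}-(ww^\top)^{\otimes j}$. Its operator norm is at most $(1+\sigma)^j-1=O(1/m)$. The displayed quantity therefore has variance $O(1/m)$. Its mean is $\bar\theta=\mathbb E[X\phi(w^\top U)]$, and $|\bar\theta-\theta|\le e_r$.

Query $\hat\phi/\|\hat\phi\|$ and multiply the answer by $\|\hat\phi\|$ to obtain $\hat\theta$, taking $\hat\theta=0$ if $\hat\phi=0$. Then
$$\mathbb E|\hat\theta-\bar\theta|=O\big(m^{-1/2}+\tau(d/m)^{r/2}\big).$$
For small $c_1$ and large $d$, this is at most $(\sqrt\varepsilon-e_r)/3$. By Markov's inequality, the predictor $x\mapsto\operatorname{clip}(\hat\theta)x$ succeeds.

Averaging $X_i\hat\phi(U_i)$ over $n$ pairs gives the same bound with $\tau=n^{-1/2}$. By Wick's formula, $\hat\phi(u)$ is a fixed polynomial in the inner products $u^\top v_l$ and $v_l^\top v_{l'}$. This gives the operation count.

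**Lower bound: the hard laws.** By $L^1$–$L^\infty$ duality, there is $\psi:\mathbb R\to[-1,1]$ that is orthogonal, under the Gaussian measure, to all polynomials of degree below $r$ and has $\mathbb E[\psi(G)\operatorname{sign}G]=e_{r-1}$. Write $\psi_w(u)=\psi(w^\top u)$. Its Hermite expansion gives
$$|\mathbb E[\psi_w(U)\psi_{w'}(U)]|\le|w^\top w'|^r. \tag{8}$$
Draw $w$ uniformly from the sphere and an independent fair sign $\zeta$. Set $\mathbb E[X\mid U]=\zeta\psi_w(U)$. Then $X$ is a fair sign and $\theta=\zeta e_{r-1}$.

**A moment bound.** Let $\nu=2m+3$, so that $\nu\ge\sqrt d$. We claim that every subset $A$ of the sphere with probability at least $e^{-\nu}$ satisfies
$$\big|\mathbb E[w^{\otimes2r}\mid w\in A]\big|=O\big((\nu/d)^r\big). \tag{9}$$
Let $T$ be a symmetric tensor of order $2r$ and norm one. Expanding in Hermite tensors gives
$$\langle T,\mathbf G^{\otimes2r}\rangle=\sum_{i=0}^r\frac{(2r)!}{2^i\,i!\,(2r-2i)!}\,\langle\operatorname{tr}^iT,H_{2r-2i}(\mathbf G)\rangle,$$
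where $\operatorname{tr}^i$ contracts $i$ pairs of indices. By Cauchy–Schwarz, $|\operatorname{tr}^iT|\le d^{i/2}\le\nu^i$. By (7) and hypercontractivity, the $i$-th term has $L^\nu$-norm $O(\nu^i\nu^{r-i})=O(\nu^r)$. Since $\Pr(A)^{-1/\nu}\le e$, Hölder's inequality gives
$$\Big|\mathbb E\big[\langle T,\mathbf G^{\otimes2r}\rangle\,\big|\,\mathbf G/|\mathbf G|\in A\big]\Big|=O(\nu^r).$$
The length and direction of $\mathbf G$ are independent, and $\mathbb E|\mathbf G|^{2r}\ge d^r$. Dividing by this moment and maximizing over $T$ proves (9).

**Each query is almost always uninformative.** Fix $q$ with $\|q\|\le1$, and let $A=\{w:\mathbb E[q\psi_w]>\tau\}$. Suppose $\Pr(A)\ge e^{-\nu}$, and let $w,w'$ be independent and uniform on $A$. By (8), Cauchy–Schwarz, and (9),
$$\tau^2\le\|\mathbb E_w\psi_w\|^2\le\mathbb E|w^\top w'|^r\le\big(\mathbb E(w^\top w')^{2r}\big)^{1/2}=|\mathbb E\,w^{\otimes2r}|=O\big((m/d)^r\big).$$
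This is impossible when $\tau=c_2(m/d)^{r/2}$ and $c_2$ is large. Applying the same argument to $-q$ yields
$$\Pr_w\big(|\mathbb E[q\psi_w]|>\tau\big)\le2e^{-\nu}.$$

**Accounting for the labels.** Condition on the learner's coins and on $U'_1,\dots,U'_m$, all of which are independent of $(w,\zeta)$. For each of the $2^m$ label strings, list the queries that the learner asks when every answer is zero. The lists contain at most $4^m$ queries in total. Except with probability at most $2\cdot4^me^{-2m-3}<0.1$, zero is a valid answer to all of them, for both values of $\zeta$.

Let the oracle answer zero whenever that is valid. Outside the exceptional event, the output does not depend on $\zeta$. The two possible targets are at distance $2e_{r-1}>2\sqrt\varepsilon$, so the output has excess error at most $\varepsilon$ for at most one of them. The average success probability is at most $0.1+0.5<2/3$. $\square$
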